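# Tight Sample Complexity of Distributionally Robust Minimax Problems on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many loss evaluations are needed to find an $\epsilon$-stationary point of the penalized distributionally robust problem with $n$ smooth nonconvex losses on the Stiefel manifold. Huang and Gao used this nonconvex strongly-concave problem to motivate Riemannian gradient descent ascent (RGDA) and its stochastic variants. When the problem constants are of order one, the optimal complexity over all randomized algorithms is
$$\Theta\big(\sqrt n\,\epsilon^{-2}+\min\{n\epsilon^{-2},\ n^{5/4}\epsilon^{-3/2}\}\big).$$
For $n\ge\epsilon^{-2}$, full-batch RGDA is therefore optimal, and no sampling or variance reduction improves on it, even with condition number one. For $\epsilon^{-2/3}\le n\le\epsilon^{-2}$, the complexity grows superlinearly in $n$. The lower bound holds on every Stiefel manifold with sufficiently many rows, including the sphere, and applies to all stationary points, including maximizers. A lazy prox-linear method attains it. The two bounds also match in the smoothness constant, the coupling constant, the penalty weight and the initial gap.

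## 1 Introduction

We consider the distributionally robust optimization (DRO) problem on a Riemannian manifold $\mathcal M$,
$$\min_{x\in\mathcal M}\ \Phi(x):=\max_{p\in\mathcal S}f(x,p),\qquad f(x,p)=\sum_{i=1}^np_i\ell_i(x)-\frac\mu2\Big\|p-\frac{\mathbf 1}{n}\Big\|^2. \tag{1}$$
Here $\mathcal S$ is the probability simplex, and the losses $\ell_i$ are smooth and possibly nonconvex. With $\mu=2$ this is Problem (6) of Huang and Gao [1], who apply it to networks with orthonormal weights. Its cost is measured in samples, that is, evaluations of one loss and its gradient. There are two standard ways to spend them.

**1) Full passes.** The RGDA algorithm of [1] evaluates every loss at every iteration. It needs $O(\kappa^2\epsilon^{-2})$ iterations, where $\kappa$ is the condition number. On well-conditioned instances this amounts to $O(n\epsilon^{-2})$ samples.

**2) Sampling.** The RSGDA and Acc-RSGDA algorithms of [1] use mini-batches. Their bounds are $O(\kappa^4\epsilon^{-4})$ and $\tilde O(\kappa^4\epsilon^{-3})$, but on Problem (1) the hidden variance and smoothness constants grow with $n$. For the plain average of the losses, variance reduction lowers the cost from $n\epsilon^{-2}$ to $n+\sqrt n\,\epsilon^{-2}$, which is optimal [2], [3].

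We ask how much of this saving survives when the weights are chosen adversarially. Our **contributions** are the following.

1. We prove a lower bound for Problem (1) on the Stiefel manifold that holds for all randomized algorithms (Theorem 1).
2. We give a lazy Riemannian prox-linear (LRPL) algorithm whose sample complexity matches it up to a universal constant (Theorem 2).
3. We deduce how far the RGDA bound can be improved on this problem (Table 1). We also show that the leading term of the complexity stops growing with $\kappa$ beyond an explicit threshold.

**Table 1.** Sample complexity of Problem (1) with constants of order one.

| Number of losses | RGDA [1] | Optimal complexity | Largest possible gain |
|---|---|---|---|
| $n\ge\epsilon^{-2}$ | $O(n\epsilon^{-2})$ | $\Theta(n\epsilon^{-2})$ | constant |
| $\epsilon^{-2/3}\le n\le\epsilon^{-2}$ | $O(n\epsilon^{-2})$ | $\Theta(n^{5/4}\epsilon^{-3/2})$ | $(n\epsilon^2)^{-1/4}$ |
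| $n\le\epsilon^{-2/3}$ | $O(n\epsilon^{-2})$ | $\Theta(\sqrt n\,\epsilon^{-2})$ | $\sqrt n$ |

## 2 Related Works

We review the relevant results on minimax problems and then those on manifolds.

### 2.1 Minimax and Distributionally Robust Optimization

For general Euclidean nonconvex strongly-concave problems, the deterministic lower bound is $\Omega(\sqrt\kappa\,\epsilon^{-2})$ [4], [5]. Zhang, Wu and Yang [6] prove stochastic lower bounds of $\Omega(\kappa\epsilon^{-4})$ and, under averaged smoothness, $\Omega(\kappa^{3/2}\epsilon^{-3})$. For averaged-smooth finite sums and zero-respecting algorithms, Zhou [7] obtains $\tilde\Theta(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}\epsilon^{-2})$. The hard instances in these works are not of the form (1), where each loss is tied to one dual coordinate.

Problem (1) composes a convex function with a smooth map. In Euclidean space, the prox-linear method makes its gradient mapping small with $O(n\epsilon^{-2})$ samples [8]. Variance-reduced prox-linear methods [9] treat general inner maps that are averages. For convex losses, upper and lower bounds for DRO and for the maximal loss appear in [10]–[12]. Jin et al. [13] analyze nonconvex penalized DRO with fresh samples.

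The closest lower bound we know of is $\Omega(n+\sqrt n\,\epsilon^{-2})$, proved by Peng, Tang and Jia [3] for the Euclidean average of individually smooth losses. Ours is larger by a factor of up to $\sqrt n$.

### 2.2 Riemannian Manifold Optimization

Smoothness along retractions is a standard assumption [14], and taking several steps in one tangent space was used in [15]. Xu et al. [16] give descent ascent methods for Riemannian minimax problems that are linear in the dual variable. The lower bounds of [17], [18] concern geodesically convex functions and exploit negative curvature. A sphere poses the opposite difficulty, since it leaves little room for a hard instance.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm of a point and the operator norm of a derivative. The matrix $P=I-\mathbf 1\mathbf 1^T/n$ centers a vector, and $\mathcal P_{\mathcal S}$ is the projection onto $\mathcal S$. We write $\ell=(\ell_1,\dots,\ell_n)$. The letter $C$ denotes a universal constant whose value may change from line to line.

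## 3 Preliminaries

Let $R$ be a retraction on $\mathcal M$. Our main example is the Stiefel manifold $\mathrm{St}(r,d)=\{X\in\mathbb R^{d\times r}:X^TX=I_r\}$, with the Frobenius metric and the polar retraction $R_X(U)=(X+U)(I+U^TU)^{-1/2}$.

**Assumption 1.** For every $x\in\mathcal M$, each function $\ell_i\circ R_x$ has an $L$-Lipschitz gradient on $T_x\mathcal M$, and the map $P\ell\circ R_x$ is $L_{21}$-Lipschitz.

**Assumption 2.** The initial point satisfies $\Phi(x_1)-\inf\Phi\le\Delta$.

**Assumption 3.** There is $r_0>0$ such that all singular values of $DR_x(u)$ are at least $1/2$ whenever $\|u\|\le r_0$.

As in [1], the condition number is $\kappa=L_{21}/\mu$. We center the losses in Assumption 1 because a term common to all of them does not affect the weights.

**Definition 1.** A query $(i,x)$ returns $\ell_i(x)$ and $\operatorname{grad}\ell_i(x)$ and counts as one sample. An algorithm chooses its queries and its output adaptively, using private randomness and unlimited computation. A point $x$ is $\epsilon$-stationary if $\|\operatorname{grad}\Phi(x)\|\le\epsilon$.

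Our bounds are expressed through
$$\theta=\min\Big\{1,\frac{L_{21}^2}{\mu L}\Big\},\qquad q_*=\min\Big\{\sqrt n,\ \max\Big\{\frac1\theta,\Big(\frac{\mu L}{\theta n\epsilon^2}\Big)^{1/4}\Big\}\Big\},\qquad \mathcal N=\frac{nL\Delta}{q_*\epsilon^2}. \tag{2}$$
The number $q_*\ge1$ will be the number of gradient steps that one pass over the data can pay for.

We have $\Phi=\psi\circ\ell$, where $\psi(y)=\max_{p\in\mathcal S}\{\langle p,y\rangle-\frac\mu2\|p-\mathbf 1/n\|^2\}$. The function $\psi$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. It satisfies $\psi(0)=0$, $\psi(y)\ge\frac1n\sum_iy_i$ and $\psi(y+t\mathbf 1)=\psi(y)+t$. Moreover,
$$\nabla\psi(y)=\mathcal P_{\mathcal S}(\mathbf 1/n+y/\mu),\qquad\|\nabla\psi(y)-\nabla\psi(y')\|\le\|P(y-y')\|/\mu. \tag{3}$$
Hence, by [19, Theorem 2.1.5],
$$\frac\mu2\|\nabla\psi(y)-\nabla\psi(y')\|^2\le\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle\le\frac{\|y-y'\|^2}{2\mu}. \tag{4}$$

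## 4 Hard Instances and a Matching Method

This section describes the instances behind the lower bound and the algorithm behind the upper bound.

### 4.1 Hard Instances

An instance is a chain of $T$ locks. Each lock is opened by a random key, and each loss reveals one entry of that key.

**Parameters.** We fix, in this order, a large universal constant $q_0$ and small universal constants $c_1$ and $c_2$. Put
$$A=4000,\quad q=q_0q_*,\quad L_0=c_1L,\quad\lambda=\frac{240\epsilon}{L_0},\quad\eta=L_0\lambda^2,\quad T=\Big\lfloor\frac{c_2\Delta}{\eta q}\Big\rfloor .$$
There are two cases.

- **Case A** ($q_*<\sqrt n$). Let $\alpha=(200A^2\eta/(\theta\mu))^{1/2}$, $k=\lfloor\min\{n/2,1/(8\alpha^2)\}\rfloor$ and $Z=\mathbf 1^\perp\subset\mathbb R^n$.
- **Case B** ($q_*=\sqrt n$). Let $k=\lfloor n/2\rfloor$ and $Z=(\mathbb R^n)^T$.

**Keys.** Split $\{1,\dots,kg\}$ into $k$ groups of size $g=\lfloor n/k\rfloor\ge2$. A set $W$ with one index from each group defines the key
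$$\zeta=\frac{\mathbf 1_W-\mathbf 1_{\{1,\dots,kg\}}/g}{\sqrt{k(1-1/g)}}\in\mathbb R^n .$$
Since $kg\ge n/2$, we have
$$\|\zeta\|=1,\qquad\zeta\perp\mathbf 1,\qquad\|\zeta\|_\infty\le k^{-1/2},\qquad\min_i\zeta_i\ge-\sqrt{8k}/n. \tag{5}$$
Choose keys $\zeta_1,\dots,\zeta_T$ and regard them as elements of $Z$. In Case B, $\zeta_t$ is placed in the $t$-th factor. We call the keys *separated* if $|\langle\zeta_s,\zeta_t\rangle|\le1/2$ in $Z$ for all $s\ne t$.

**Scalar functions.** Fix smooth nondecreasing functions $\sigma,\phi,\chi$ on $\mathbb R$ such that:

- $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$, and $\sigma'\le2$;
- $\phi(t)=t$ on $[-3,3]$, $|\phi|\le4$, and $\phi'\le1$;
- $\chi$ is odd, $\chi(t)=t$ on $[-\frac12,\frac12]$, and $\chi=1$ on $[\frac34,\infty)$.

The bump $\beta(y)=1-\sigma(400\|y\|^2)$ equals $1$ for $\|y\|\le1/20$ and vanishes for $\|y\|\ge1/10$. It satisfies $\|\nabla\beta\|\le114$. Define also
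$$Q(t)=20\sqrt q\int_0^t\sigma(2s)\,\phi(s/\sqrt q)\,ds .$$
Then $Q=0$ on $(-\infty,\frac12]$, $0\le Q'\le80\sqrt q$, $|Q''|\le100$, and $Q'(t)=20t$ on $[1,3\sqrt q]$.

**The chain.** Let $D=T+\lceil8\lambda^{-2}\ln(40nT^2)\rceil$, and choose orthonormal vectors $v_1,\dots,v_T\in\mathbb R^D$. For $w=(a,b,z)\in\mathbb R^D\times\mathbb R^D\times Z$, write $a_t=\langle a,v_t\rangle$, $b_t=\langle b,v_t\rangle$ and $a_{T+1}=0$. Define the locks $\Lambda_t$ and the pushes $\pi_t$ by
$$\Lambda_t(z)=\beta(z/A-\zeta_t)+\beta(z/A+\zeta_t),$$
$$\pi_1=4,\qquad\pi_t=4\sigma(a_{t+1})+4\sigma(a_{t-1})\Lambda_{t-1}(z)\quad(2\le t\le T).$$
Set
$$H(w)=\sum_{t=1}^T\Big[Q(a_t)+\pi_t\big(4+\phi(a_t)\big)\Big]+q\sum_{t=1}^{T-1}\Big[\sigma\Big(\frac{a_t}{\sqrt q}\Big)-\sigma\Big(\frac{a_{t+1}}{\sqrt q}\Big)\Big]\phi\Big(\frac{b_t}q\Big), \tag{6}$$
$$E(w)=\frac{\|a\|^2}2+\frac{\|b\|^2}{2q}+\frac{\|z\|^2}2-H(w).$$

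**The signals.** Let $B(b)=\sum_t\beta(b/q-v_t)\zeta_t$. Near any point at most one summand is nonzero, so $\|B\|\le1$. Define
$$h_i(b,z)=\begin{cases}\mu\alpha\Big(B_i(b)-\dfrac{\theta z_i}{200A}\Big)&\text{in Case A},\\[3mm]-\eta An\displaystyle\sum_t\beta(b/q-v_t)\,\zeta_{t,i}\;q\,\phi\big(z^{(t)}_i/q\big)&\text{in Case B},\end{cases} \tag{7}$$
where $z^{(t)}$ is the $t$-th factor of $z$.

**The losses.** Write the first column of $x\in\mathrm{St}(r,d)$ as $(\tau,\lambda w)$ with $\tau\in\mathbb R$. If $d>1+2D+\dim Z$, append the surplus coordinates to $a$. The losses are
$$\ell_i(x)=L_0\,\chi(\tau)\big(\lambda^2E(w)-2\big)+h_i(b,z). \tag{8}$$
The initial point $x_1$ is any fixed point with $\tau=1$ and $w=0$.

The mechanism is as follows. While $a_j$ is the last large coordinate, the second sum in (6) draws $b$ to $qv_j$. There the signals display $\zeta_j$. In Case A the maximizing weights move to about $\mathbf 1/n+\alpha\zeta_j$, and they push $z$ to $\pm A\zeta_j$. This opens $\Lambda_j$ and exposes $v_{j+1}$. Then $Q$ carries $a_{j+1}$ to order $\sqrt q$, and $b$ is released. Each stage lowers $E$ by $O(q)$ and costs $\Omega(n)$ samples.

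### 4.2 LRPL Algorithm

Each epoch works in one tangent space $T_x\mathcal M$. Write $\hat\ell=\ell\circ R_x$ and $\hat\Phi=\Phi\circ R_x$. A query at $R_x(u)$ gives $\hat\ell_i(u)$ and, by the chain rule, $\nabla\hat\ell_i(u)$. One pass at $x$ determines
$$\bar\ell(u)=\hat\ell(0)+D\hat\ell(0)u,\qquad\omega(u)=\psi(\bar\ell(u)),\qquad p(u)=\nabla\psi(\bar\ell(u)).$$
Only the remainder $\delta=\hat\ell-\bar\ell$ is unknown. Put $m=\lfloor q_*\rfloor$, $s=\epsilon/(56L)$ and $\rho=ms$. We call $u$ *certified* if some $p\in\mathcal S$ satisfies
$$\|D\hat\ell(u)^Tp\|\le17Ls,\qquad\hat\Phi(u)-f(R_x(u),p)\le Ls^2. \tag{9}$$
After one pass at $R_x(u)$, checking this is a convex feasibility problem.

**Algorithm 1 (LRPL).** Start at $x=x_1$. An epoch consists of Steps 1–4.

1. Query all losses at $x$. Compute $\bar u\in\arg\min_{\|u\|\le\rho}\omega(u)$ and $\bar p=p(\bar u)$.
2. If $\omega(\bar u)\le\omega(0)-\frac32L\rho^2$, set $x\leftarrow R_x(\bar u)$ and return to Step 1.
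3. Set $u_0=\xi_0=0$. For $j=0,\dots,m-1$:
   - Compute $u_{j+1}\in\arg\min_{\|u-u_j\|\le s}\{\omega(u)+\langle\xi_j,u\rangle\}$.
   - If $\|\nabla\omega(u_{j+1})+\xi_j\|\le9Ls$, leave the loop.
   - Draw $4m$ independent indices from $\bar p$. Let $\xi_{j+1}$ be $\xi_j$ plus the average of $\nabla\delta_i(u_{j+1})-\nabla\delta_i(u_j)$ over these indices.
4. Let $u$ be the last iterate, and query all losses at $R_x(u)$. If $u$ is certified, go to Step 5. Otherwise, set $x\leftarrow R_x(u)$ if $\hat\Phi(u)\le\Phi(x)-Lms^2$, and in either case return to Step 1.
5. Set $y_0=u$ and $J=\lceil2\log_2(9+9L_{21}^2/(\mu L))\rceil$. For $j=0,\dots,J-1$, query all losses at $R_x(y_j)$ and let $y_{j+1}$ minimize
$$F_j(y)=\psi\big(\hat\ell(y_j)+D\hat\ell(y_j)(y-y_j)\big)+\tfrac L2\|y-y_j\|^2+\tfrac{3L}2\|y-u\|^2 .$$
Output $R_x(y_J)$.

### 4.3 Novelties of the Construction and the Algorithm

We borrow several ideas. Chains with randomly hidden directions come from [20]. Spreading hidden information over all components, as in Case B, is in the spirit of [3]. The algorithm uses prox-linear models [8], the SARAH/SPIDER estimator [21], [2], and the practice of making one pass per ball and sampling from the resulting weights [11], [12]. Three ingredients are added here.

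1. **The maximization carries the key.** With constants of order one, a move of length $\rho$ can change each loss by an unpredictable amount $\rho^2$. This changes the weights by $\sqrt n\rho^2$ in norm, which reaches $\epsilon$ at $\rho=\epsilon^{1/2}n^{-1/4}$. One pass then buys a decrease of $\epsilon\rho$. This is the intuition for the rate $n^{5/4}\epsilon^{-3/2}$.
2. **The chain fits on a sphere.** A stage travels a distance $q$ in $b$ but leaves a record of size only $\sqrt q$ in $a$. Also, every function on a compact manifold has a maximizer, which must be hidden too. The odd factor $\chi$ places a reflected chain at the opposite pole, and the same signals operate both chains.
3. **The weights are frozen only in the remainder.** In the linear part of the model they may move anywhere in the simplex. This keeps the length of an epoch independent of large condition numbers.

## 5 Complexity Analysis

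We now state the lemmas and theorems. All proofs are in Appendix A.

**Lemma 1.** The polar retraction satisfies $\|DR_X(U)\|\le3$ and $\|D^2R_X(U)\|\le9$ for all $X$ and $U$. In particular, Assumption 3 holds with $r_0=1/18$.

### 5.1 Lower Bound for All Randomized Algorithms

In Lemmas 2–4 we assume that $n\ge2$, $\Delta\le L$, $\theta\mu\le2L$, and that $\epsilon$ is sufficiently small in terms of $(L,L_{21},\mu,\Delta)$.

**Lemma 2.** The function $\Psi(b,z)=\psi(h(b,z))/\eta$ and the signals $h$ satisfy:

- (a) $\|\nabla_z\Psi\|\le A+\|z\|/200$, and $\|\nabla_z\Psi+AB(b)\|\le\|z\|/200$ whenever $\|z\|\le3A$;
- (b) $\|\nabla_b\Psi\|\le(A+\|z\|)/(400A)$;
- (c) $\Psi(0,0)=0$ and $\Psi\ge-A\|z\|$;
- (d) $\|Dh\|\le C\sqrt{\theta\mu\eta}$ and $\|\nabla^2h_i\|\le C\eta$.

**Lemma 3.** If the keys are separated, the losses (8) satisfy Assumptions 1 and 2.

**Lemma 4.** If the keys are separated, then $\|\operatorname{grad}\Phi(x)\|>\epsilon$ at every $x\in\mathrm{St}(r,d)$ with $a_T<1/2$.

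**Lemma 5.** Let $\zeta$ be a uniformly random key, and suppose that $k\ge2$ or $n\le3$. In each round of a game, a player names $y\in\mathbb R^n$ and an index $i$. The player wins if $\min_\pm\|y\pm\zeta\|\le1/10$, and otherwise learns $\zeta_i$. The probability of winning within $N_0=\lfloor kg/64\rfloor$ rounds is at most $1/2$.

**Theorem 1.** There are universal constants $c,C>0$ with the following property. Let $L,L_{21},\mu,\Delta>0$ satisfy $\Delta\le L$ and $\theta\mu\le2L$. There is $\epsilon_0>0$, depending only on these four numbers, such that the following holds whenever
$$0<\epsilon\le\epsilon_0,\qquad n\ge2,\qquad d\ge C(L/\epsilon)^2\big(n+\ln(L/\epsilon)\big),\qquad1\le r\le d .$$
For every randomized algorithm that uses at most $c\mathcal N$ samples, there are $C^\infty$ losses on $\mathrm{St}(r,d)$ satisfying Assumptions 1 and 2 on which, with probability at least $4/5$, its output is not $\epsilon$-stationary.

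**Remark 1.** The threshold $\epsilon_0$ does not depend on $n$, so all three rows of Table 1 are covered. The condition $\theta\mu\le2L$ holds if $\mu\le2L$ or $L_{21}\le L$. The proof remains valid if a query returns derivatives of every order.

**Remark 2.** Take $L=\Delta=1$ and $\mu=L_{21}=2$, so that $\kappa=\theta=1$. On the simplex,
$$f=\frac1n\sum_i\ell_i+\langle p,P\ell\rangle-\|p-\mathbf 1/n\|^2,$$
and this form gives the same RGDA iterates. All its smoothness and concavity constants in the sense of [1] are of order one. Under that condition, Theorem 1 of [1] bounds the average of $\|\operatorname{grad}\Phi\|$ over $t$ iterations by $O(t^{-1/2})$. Thus RGDA needs $O(n\epsilon^{-2})$ samples.

For $n\ge\epsilon^{-2}$ we have $q_*\le2$, and our Theorem 1 gives $\Omega(n\epsilon^{-2})$. In this range no algorithm, including RSGDA and Acc-RSGDA under any tuning, beats RGDA by more than a constant factor in the worst case.

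### 5.2 Convergence Analysis of LRPL Algorithm

In this subsection, $\mathcal M$ and $R$ are arbitrary subject to Assumptions 1–3. Step 3 decreases the model
$$M(u)=\omega(u)+\langle\bar p,\delta(u)\rangle,$$
which satisfies $M(0)=\Phi(x)$.

**Lemma 6.** Let $\|u\|\le\rho$ and $\omega(u)\le\omega(\bar u)+2L\rho^2$. Then $\hat\Phi(u)\le M(u)+6Lms^2$. Moreover, some $p\in\mathcal S$ satisfies
$$\|D\hat\ell(u)^Tp-\nabla M(u)\|\le6Ls,\qquad\hat\Phi(u)-f(R_x(u),p)\le Ls^2.$$

**Lemma 7.** An epoch uses at most $10n$ samples and never increases $\Phi(x)$. Given the past, with probability at least $3/4$ it finds a certified point or decreases $\Phi(x)$ by at least $Lms^2$.

**Theorem 2.** Suppose that Assumptions 1–3 hold and that $q_*\epsilon\le Lr_0$. Then Algorithm 1 stops almost surely and outputs an $\epsilon$-stationary point. Its expected number of samples is at most
$$C\Big(\mathcal N+n\ln\Big(2+\frac{L_{21}^2}{\mu L}\Big)\Big).$$

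**Remark 3.** Uniformly in $n$ we have $q_*=O(\epsilon^{-1/2})$. For small $\epsilon$, the condition of Theorem 2 therefore holds and the logarithmic term is dominated by $\mathcal N$. Markov's inequality turns the expected cost into a fixed budget. In the range of Theorem 1, the optimal sample complexity is thus
$$\Theta\bigg(\frac{L\Delta}{\epsilon^2}\Big(\sqrt n+\min\Big\{\theta n,\ n^{5/4}\Big(\frac{\theta\epsilon^2}{\mu L}\Big)^{1/4}\Big\}\Big)\bigg).$$
This expression is independent of $\kappa$ once $\kappa\ge\sqrt{L/\mu}$. If one only knows that each loss has a bounded gradient, then $L_{21}=O(\sqrt n)$, and Table 1 remains valid for the optimal complexity up to an additive $O(n\ln n)$.

## 6 Conclusion

We found the optimal sample complexity of the penalized DRO problem on the Stiefel manifold. It has three regimes, and RGDA is already optimal on well-conditioned problems with $n\ge\epsilon^{-2}$.

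The bounds count samples only: LRPL stores $n$ gradients and solves convex subproblems exactly. The lower bound requires high dimension. When both $\mu$ and $L_{21}$ are much larger than $L$, we have proved only the upper bound.

## Appendix A: Detailed Proofs in Complexity Analysis

**Proof of Lemma 1.** Put $Y=X+U$, so that $Y^TY=I+U^TU\succeq I$. Then
$$R_X(U)=\frac2\pi\int_0^\infty YS\,dt,\qquad S=(Y^TY+t^2I)^{-1}.$$
Let $\varrho=(1+t^2)^{-1/2}$. The spectral norms of $S^{1/2}$ and $YS^{1/2}$ are at most $\varrho$ and $1$, respectively.

Differentiate in a direction $V$ with $\|V\|=1$. The matrix $K=S^{1/2}(Y^TV+V^TY)S^{1/2}$ has Frobenius norm at most $2\varrho$, and
$$S'=-S^{1/2}KS^{1/2},\qquad S''=2S^{1/2}K^2S^{1/2}-2SV^TVS .$$
Hence
$$\|(YS)'\|=\|VS+YS'\|\le3\varrho^2,\qquad\|(YS)''\|=\|2VS'+YS''\|\le14\varrho^3 .$$
Integration gives the bounds $3$ and $28/\pi<9$. Finally, $DR_X(0)V=V$, so $\|DR_X(U)V\|\ge1-9\|U\|$. ∎

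### A.1 Proof of the Lower Bound

The constants $C$ below do not depend on $q_0,c_1,c_2$. We take $q_0\ge A$ and $c_1\le1$, so that $\eta\ge\epsilon^2/L$. We first record three consequences of the parameter choice. Limits are taken as $\epsilon\to0$ with $(L,L_{21},\mu,\Delta)$ fixed, and they are uniform in $n$.

- **(P1)** We have $\lambda^2qT\le c_2\Delta/L_0\le c_2/c_1$. Since $q=O(\epsilon^{-1/2})$, also $\lambda q\to0$ and $T\to\infty$. We may thus assume that $\lambda(\sqrt{qT}+q)$ and $1/T$ are below any prescribed universal constant.
- **(P2)** In Case A, $n^3>\mu L/(\theta\epsilon^2)$ and $\alpha=O(\epsilon)$. Hence $k=\Omega(\epsilon^{-2/3})$, while $T=O(\epsilon^{-2})$. We may assume that $k\ge2$ and $T^2e^{-k/8}\le1/20$.
- **(P3)** In Case B, either $n\le\theta^{-2}$ or $n^3\le\mu L/(\theta\epsilon^2)$. Hence $n^2\eta\to0$.

**Proof of Lemma 2.** Let $p=\nabla\psi(h(b,z))$. In both cases $h(0,0)=0$, so $\Psi(0,0)=0$.

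*Case A.* By (5) and $8k\alpha^2\le1$, the point $\mathbf 1/n+\alpha B(b)$ belongs to $\mathcal S$. Projections are nonexpansive, so (3) gives
$$\|p-\mathbf 1/n-\alpha B(b)\|\le\frac{\alpha\theta\|z\|}{200A}.$$
Using $\theta\mu\alpha^2=200A^2\eta$ and $Z=\mathbf 1^\perp$, we obtain
$$\nabla_z\Psi=-\frac A\alpha\Big(p-\frac{\mathbf 1}n\Big),\qquad\nabla_b\Psi=\frac{\mu\alpha}\eta DB(b)^T\Big(p-\frac{\mathbf 1}n\Big).$$
The first identity proves (a). Since $\|DB\|\le C/q$, the second gives $\|\nabla_b\Psi\|\le C(A+\|z\|)/(\theta q)$. As $\theta q\ge q_0$, this proves (b) for large $q_0$. Part (c) follows from $\sum_ih_i=0$.

For (d), we have
$$\|Dh\|\le C\mu\alpha(1/q+\theta)\le C\theta\mu\alpha\le C\sqrt{\theta\mu\eta}.$$
Also $\|\nabla^2h_i\|\le C\mu\alpha/(\sqrt k\,q^2)$. Because $1/k\le C\max\{1/n,\alpha^2\}$,
$$\frac{\mu^2\alpha^2}k\le C\eta^2\max\Big\{\frac\mu{\theta n\eta},\frac1{\theta^2}\Big\}\le C\eta^2q_*^4 .$$
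Thus $\|\nabla^2h_i\|\le C\eta$.

*Case B.* Near a given point at most one index $t$ contributes to (7). Write $\beta_t=\beta(b/q-v_t)$. Since $|\zeta_{t,i}|\le\sqrt{3/n}$,
$$\|p-\mathbf 1/n\|\le\frac{\|h\|}\mu\le\frac{C\eta\sqrt n}{\mu}\min\{\|z\|,\ q\sqrt n\}.$$
By (P3) and $q=q_0\sqrt n$, this implies $\|p\|\le2/\sqrt n$.

The nonzero entries of $\nabla_z\Psi$ are $-An\beta_tp_i\zeta_{t,i}\phi'(z_i^{(t)}/q)$. Replacing $p$ by $\mathbf 1/n$ changes this vector by at most $C\eta n\|z\|/\mu\le\|z\|/200$. After the replacement its norm is at most $A$, and it equals $-AB(b)$ if $\|z\|\le3A\le3q$. This proves (a).

Next, $\|\nabla_b\Psi\|\le C\sqrt n\,\|p\|\,\|z\|/q\le C\|z\|/q_0$, which proves (b). We also have $\Psi\ge\sum_ih_i/(n\eta)\ge-A\|z\|$, which proves (c).

Finally, $\|\nabla^2h_i\|\le C\eta\sqrt n/q\le C\eta$ and $\|\nabla h_i\|\le C\eta\sqrt n$. Hence $\|Dh\|\le C\eta n\le C\sqrt{\theta\mu\eta}$ by (P3). ∎

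**Proof of Lemma 3.** Separation makes the supports of the $2T$ bumps $\beta(z/A\mp\zeta_t)$ disjoint. Near any point, therefore, at most one term of (6) depends on $z$. Each coordinate $a_t$ or $b_t$ appears in a bounded number of terms. Each term has first derivatives at most $C\sqrt q$ and second derivatives at most $C$. Consequently
$$\|\nabla H\|\le C\sqrt{qT},\qquad\|\nabla^2H\|\le C,\qquad\|\nabla_zH\|\le32\cdot114/A\le1. \tag{10}$$
On the manifold $\lambda\|w\|\le1$. Since $H(0)=16$, (10) and (P1) give
$$|\lambda^2E|\le1,\qquad\lambda\|\nabla E\|\le2,\qquad\|\nabla^2E\|\le C. \tag{11}$$
The first term of (8) thus has ambient gradient and Hessian of norm at most $Cc_1L$.

Passing from $w$ to $x$ multiplies each differentiation by $1/\lambda$. Lemma 2(d) and $\theta\mu\le2L$ give
$$\|D_xh\|\le C\sqrt{c_1\theta\mu L}\le C\sqrt{c_1}\min\{L_{21},L\},\qquad\|\nabla_x^2h_i\|\le Cc_1L .$$
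Since $P\ell=Ph$, Lemma 1 and the chain rule yield Assumption 1 for small $c_1$.

For the gap, note that
$$\Phi=L_0\chi(\tau)(\lambda^2E-2)+\eta\Psi. \tag{12}$$
Thus $\Phi(x_1)\le-2L_0$. We have $\frac12a_t^2-Q(a_t)\ge-3200q$, and the other terms of $H$ sum to at most $CqT$. Hence $E\ge\frac12\|z\|^2-CqT$. Using $\chi\le1$, $\lambda^2E<2$ and Lemma 2(c), we get
$$\Phi\ge-2L_0+\eta\big(\tfrac12\|z\|^2-A\|z\|-CqT\big)\ge-2L_0-C\eta qT .$$
The gap is at most $Cc_2\Delta$, which is at most $\Delta$ for small $c_2$. ∎

**Proof of Lemma 4.** Suppose that $a_T<1/2$ and $\|\operatorname{grad}\Phi(x)\|\le\epsilon$.

*Step 1: reduction to the chain.* Let $y=(\tau,\lambda w)$ be the first column of $x$. For $e\perp y$, the matrix $(ey^T-ye^T)x$ is tangent at $x$. Its first column is $e$ and its norm is at most $\sqrt2\|e\|$. Therefore the gradient of (12) on the unit sphere has norm at most $\sqrt2\epsilon$ at $y$.

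Write the ambient gradient of (12) as $(G_0,G')$. Then
$$\tau G'-G_0\lambda w=L_0\lambda V,\qquad V=\tau\chi(\tau)\nabla E+\tau\nabla\Psi+(2-\lambda^2E)\chi'(\tau)\,w .$$
The left side does not change when a multiple of $y$ is subtracted from $(G_0,G')$. By the Cauchy–Schwarz inequality, its norm is at most that of the spherical gradient. Hence $\|V\|\le\sqrt2/240\le1/160$.

We will use the estimates
$$\langle\nabla E,w\rangle\ge-C\sqrt{qT}\,\|w\|,\qquad\|\nabla\Psi\|\le A+1+\|w\|/100, \tag{13}$$
which follow from (10) and Lemma 2.

If $|\tau|\le1/2$, then $\chi'(\tau)=1$ and $\|w\|\ge1/(2\lambda)$. Since $0\le\tau\chi(\tau)\le1$, (11), (13) and (P1) give $\langle V,w\rangle/\|w\|>1$, a contradiction.

So $|\tau|>1/2$ and $|\chi(\tau)|\ge1/2$. Dividing $V$ by $\tau\chi(\tau)\ge1/4$ gives
$$\Big\|\nabla E+\nu w+\frac{\nabla\Psi}{\chi(\tau)}\Big\|\le\frac1{40},\qquad\nu=\frac{(2-\lambda^2E)\chi'(\tau)}{\tau\chi(\tau)}\ge0. \tag{14}$$
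If $\lambda\|w\|\le1/2$, then $|\tau|>3/4$, so $\nu=0$ and $\chi(\tau)=\pm1$. Otherwise, pairing (14) with $w/\|w\|$ gives
$$\nu\|w\|\le C\sqrt{qT}+\|w\|/50\le\|w\| .$$
In both cases $0\le\nu\le1$.

*Step 2: the block $z$.* By (14), (10) and Lemma 2(a), we have $\|z\|\le\frac1{40}+1+2A+\|z\|/100$. Thus $\|z\|\le3A$. Lemma 2(b) then gives $\|\nabla_b\Psi\|\le1/100$, and (14) implies
$$\|(1/q+\nu)b-\nabla_bH\|\le1/20. \tag{15}$$

*Step 3: the block $a$.* Let $H_t=\partial H/\partial a_t$. The first sum in (6) contributes at least $Q'(a_t)+\pi_t\phi'(a_t)$ to $H_t$, because $\sigma'\ge0$ and $4+\phi\ge0$. The second sum contributes only when $a_t\in[\sqrt q,2\sqrt q]$. There it contributes at least $-16\sqrt q\ge-16a_t$, while $Q'(a_t)=20a_t$. Therefore
$$H_t\ge\pi_t\phi'(a_t)\ge0\ \text{ always},\qquad H_t\ge4a_t\ \text{ if }1\le a_t\le2\sqrt q .$$

By (14), $|(1+\nu)a_t-H_t|\le1/40$. Since $\nu\le1$, each index is either *off*, meaning $-1/40\le a_t<1$, or *on*, meaning $a_t>2\sqrt q$. An index with $\pi_t\ge4$ cannot be off, since then $H_t\ge4$ and $(1+\nu)a_t<2$.

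It follows that index $1$ is on, and that $t$ is on whenever $t+1$ is on. Index $T$ is off by assumption. So the indices that are on are exactly $1,\dots,j$ for some $j<T$.

*Step 4: the lock opens.* Now $\nabla_bH=\phi'(b_j/q)v_j$. By (15), $\|b\|\le2q$, and so $\nabla_bH=v_j$. By (14) and (10), $\|a\|\le C\sqrt{qT}$. Together with $\|z\|\le3A$ and (P1), this gives $\lambda\|w\|\le1/2$. Hence $\nu=0$ and $\chi(\tau)=\pm1$.

Inequality (15) becomes $\|b/q-v_j\|\le1/20$, so $B(b)=\zeta_j$. By (14), (10) and Lemma 2(a),
$$\|z-\chi(\tau)A\zeta_j\|\le\frac1{40}+1+\frac{3A}{200}\le\frac A{20}.$$
Thus $\Lambda_j(z)=1$. Since $\sigma(a_j)=1$, we get $\pi_{j+1}\ge4$, although index $j+1$ is off. This is a contradiction. ∎

**Proof of Lemma 5.** If $n\le3$, then $N_0=0$, so assume $k\ge2$. Let the player continue for $N_0$ rounds as though no round had been won. This does not change the probability of a win, and the player's information then consists only of the probed entries.

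Keys whose sets differ in $l$ groups are at squared distance at least $2l/k$. In a winning round, the key nearest to $y$ or the key nearest to $-y$ lies within $1/5$ of $\zeta$. Each round therefore yields two guesses for $W$, and a win requires one of them to be wrong in at most $k/50$ groups.

Call a group *open* if fewer than $g/2$ of its indices have been probed and none of them was in $W$. Given the answers so far, the elements of $W$ in the open groups are independent. Each is uniform on at least $g'=\lfloor g/2\rfloor+1\ge2$ indices.

At most $2N_0/g\le k/32$ groups receive $g/2$ probes or more. A probe into an open group hits $W$ with probability at most $2/g$, so the expected number of such hits is at most $k/32$. By Markov's inequality, with probability at least $7/8$ there are at most $k/4$ of them. In that event at least $0.7k$ groups remain open throughout.

A guess made while at least $0.7k$ groups are open succeeds with conditional probability at most
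$$\sum_{l\le k/50}\binom kl(g')^{-0.68k}\le2^{0.15k}(g')^{-0.68k}\le(g')^{-k/2}.$$
Here we used that the binary entropy of $1/50$ is below $0.15$. Since $2N_0\le kg'/16$, the probability of a win is at most
$$\frac18+\frac k{16}(g')^{1-k/2}\le\frac18+\frac k8\,2^{-k/2}<\frac12 .\qquad∎$$

**Proof of Theorem 1.** By (P1), $T\le\lambda^{-2}\le(L/\epsilon)^2$. The assumed bound on $d$ therefore implies $d\ge1+2D+\dim Z$.

Draw $(v_1,\dots,v_T)$ uniformly among orthonormal families, and draw the keys independently and uniformly. In Case B the keys are always separated. In Case A, for $s\ne t$,
$$\langle\zeta_s,\zeta_t\rangle=\frac{|W_s\cap W_t|-k/g}{k(1-1/g)},\qquad|W_s\cap W_t|\sim\mathrm{Bin}(k,1/g).$$
By Hoeffding's inequality and (P2), separation fails with probability at most $T^2e^{-k/8}\le1/20$.

Fix the random bits of the algorithm and regard its output as one more query. Since $nT$ is at least a universal multiple of $\mathcal N$ and $T$ is large, we may choose $c$ so that the total number $N$ of queries is less than $nT/512$.

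*A simulated oracle.* Define $\ell_i^{[j]}$ from (8) by replacing with zero every factor
$$Q(a_t),\qquad\sigma(a_t),\qquad\sigma(a_t/\sqrt q),\qquad\beta(b/q-v_t)\qquad\text{with }t>j .$$
If $a_t<1/2$ and $b_t<1/2$ for all $t>j$, then $\ell_i^{[j]}=\ell_i$ in a neighborhood of the point. Apart from the single term
$$4\sigma(a_j)\Lambda_j(z)\big(4+\phi(a_{j+1})\big) \tag{16}$$
in $H$, the function $\ell_i^{[j]}$ depends only on $v_1,\dots,v_j$, on $\zeta_1,\dots,\zeta_{j-1}$, and on the entry $\zeta_{j,i}$.

The simulation starts in stage $1$. In stage $j$ it answers a query $(i,x)$ using $\ell_i^{[j]}$. It then passes to stage $j+1$ if $\min_\pm\|z/A\pm\zeta_j\|\le1/10$. If it does not pass, (16) vanishes near $x$. The simulation stops on reaching stage $T$.

*The stages are long.* Condition on all the $v_t$ and on $\zeta_1,\dots,\zeta_{j-1}$. These determine the history before stage $j$, and $\zeta_j$ is still uniform. Within stage $j$ the algorithm plays the game of Lemma 5, with $y=z/A$ in Case A and $y=z^{(j)}/A$ in Case B.

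Extend the algorithm with arbitrary further queries, and call a stage *long* unless it is completed within $N_0$ queries. Each stage is long with conditional probability at least $1/2$. The number of long stages among the first $T-1$ therefore dominates $\mathrm{Bin}(T-1,1/2)$. For large $T$ it is at least $T/4$ with probability at least $9/10$.

Completing a long stage takes at least $N_0+1\ge n/128$ queries. With probability at least $9/10$, then, stage $T$ is not reached within $N$ queries.

*The simulation is faithful.* The event that a given query is made in stage $j$, and the query itself on that event, are determined by the keys and $v_1,\dots,v_j$. Given these, each $v_t$ with $t>j$ is uniform on the unit sphere of a subspace of dimension at least $D-T$.

Since $\|a\|,\|b\|\le1/\lambda$, the spherical cap bound shows that each event $a_t\ge1/2$ or $b_t\ge1/2$ has probability at most $e^{-(D-T)\lambda^2/8}$. By a union bound, the probability that any of them occurs is at most
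$$2NTe^{-(D-T)\lambda^2/8}\le1/20 .$$
If none occurs, the real and simulated runs coincide, by induction on the queries.

With probability at least $1-\frac1{20}-\frac1{10}-\frac1{20}=\frac45$, the keys are separated and the real output has $a_T<1/2$. By Lemmas 3 and 4, the instance then satisfies Assumptions 1 and 2 and the output is not $\epsilon$-stationary. This holds for every value of the random bits. By Fubini's theorem, some instance with separated keys makes the algorithm fail with probability at least $4/5$. ∎

### A.2 Convergence Analysis of the LRPL Algorithm

Assumption 1 gives $|\delta_i(u)|\le L\|u\|^2/2$ and $\|\nabla\delta_i(u)\|\le L\|u\|$. We also use that $P$ fixes the difference of any two points of $\mathcal S$.

**Proof of Lemma 6.** Let $\Gamma=\hat\Phi(u)-f(R_x(u),p(u))$. The definitions give
$$\Gamma=\psi(\bar\ell(u)+\delta(u))-\psi(\bar\ell(u))-\langle p(u),\delta(u)\rangle,$$
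$$\hat\Phi(u)-M(u)=\Gamma+\langle p(u)-\bar p,\delta(u)\rangle, \tag{17}$$
$$D\hat\ell(u)^Tp(u)-\nabla M(u)=D\delta(u)^T(p(u)-\bar p). \tag{18}$$
By (2) and $Ls\le\epsilon$, at least one of the following holds:
$$\theta m\le1\qquad\text{or}\qquad\theta nLs^2m^4\le\mu. \tag{19}$$

*Case 1: $\theta=1$ and $m=1$.* Here $\|\delta(u)\|_\infty\le Ls^2/2$ and $\|p(u)-\bar p\|_1\le2$. So $\Gamma\le Ls^2$, the quantity (17) is at most $2Ls^2$, and (18) has norm at most $2Ls$. Take $p=p(u)$.

*Case 2: $\theta=1$ and $m>1$.* Then $nLs^2m^4\le\mu$. The optimality of $\bar u$ gives $\langle\nabla\omega(\bar u),u-\bar u\rangle\ge0$. By (4),
$$\frac\mu2\|p(u)-\bar p\|^2\le\omega(u)-\omega(\bar u)\le2L\rho^2 .$$
We also have $\|D\delta(u)\|\le\sqrt nL\rho$ and $\|\delta(u)\|\le\sqrt nL\rho^2/2$. Hence (18) has norm at most
$$2L\rho^2\sqrt{nL/\mu}\le2Ls,$$
and the inner product in (17) is at most $Ls\rho=Lms^2$. By (4), $\Gamma\le nL^2\rho^4/(8\mu)\le Ls^2$. Again take $p=p(u)$.

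*Case 3: $\theta<1$.* Then $L_{21}^2=\theta\mu L$. Put $\Xi=\min\{2L_{21},\sqrt nL\rho\}$. On the ball of radius $\rho$ we have $\|PD\delta\|\le\Xi$ and $\|P\delta\|\le\Xi\rho$.

Take the exact maximizer $p=\nabla\psi(\hat\ell(u))$, for which $\hat\Phi(u)=f(R_x(u),p)$ and $D\hat\ell(u)^Tp=\nabla\hat\Phi(u)$. By (3),
$$\|p-p(u)\|\le\Xi\rho/\mu,\qquad\|p(u)-\bar p\|\le2L_{21}\rho/\mu .$$
Together with (18), this gives
$$\|\nabla\hat\Phi(u)-\nabla M(u)\|\le\frac{3L_{21}\Xi\rho}\mu=3Ls\min\Big\{2\theta m,\ \sqrt{\theta nLs^2m^4/\mu}\Big\}\le6Ls,$$
where the last step uses (19). This bound holds on the whole ball. Integrating from $0$ to $u$ gives $\hat\Phi(u)-M(u)\le6Ls\rho=6Lms^2$. ∎

**Proof of Lemma 7.** An epoch uses at most $2n+8m^2\le10n$ samples. If it ends at Step 2, then
$$\hat\Phi(\bar u)\le\omega(\bar u)+L\rho^2/2\le\Phi(x)-L\rho^2\le\Phi(x)-Lms^2 .$$
Step 4 moves $x$ only after verifying a decrease. So $\Phi(x)$ never increases.

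Suppose that Step 3 is executed. Then $\|u_j\|\le\rho$ and $\|\xi_j\|\le Ljs$. Comparing $u_{j+1}$ with $u_j$ in the subproblem gives $\omega(u_{j+1})\le\omega(u_j)+Ljs^2$. Hence
$$\omega(u_j)\le\omega(0)+L\rho^2/2\le\omega(\bar u)+2L\rho^2,$$
and Lemma 6 applies to every iterate.

The errors $e_j=\xi_j-D\delta(u_j)^T\bar p$, stopped when the loop ends, form a martingale with $e_0=0$. Its increments have second moment at most $L^2s^2/(4m)$. By Doob's inequality, $\max_j\|e_j\|\le Ls$ with probability at least $3/4$. Assume this event.

Suppose the stopping test succeeds at $u_{j+1}$. Since $\langle\bar p,\delta\rangle$ is $L$-smooth,
$$\|\nabla M(u_{j+1})\|\le9Ls+\|e_j\|+Ls\le11Ls .$$
By Lemma 6, $u_{j+1}$ is certified.

Otherwise, $G_j=\nabla\omega(u_{j+1})+\xi_j$ has norm greater than $9Ls$ for every $j<m$. Optimality on the ball gives $u_{j+1}-u_j=-sG_j/\|G_j\|$. By the convexity of $\omega$ and the smoothness of $\langle\bar p,\delta\rangle$,
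$$M(u_{j+1})-M(u_j)\le\langle G_j-e_j,u_{j+1}-u_j\rangle+\frac{Ls^2}2\le-7Ls^2 .$$
Lemma 6 now gives $\hat\Phi(u_m)\le\Phi(x)-7Lms^2+6Lms^2$. So Step 4 either certifies $u_m$ or accepts the decrease. ∎

**Proof of Theorem 2.** At most $\Delta/(Lms^2)$ epochs can decrease $\Phi$ by $Lms^2$. By Lemma 7, the expected number of epochs is at most $\frac43(1+\Delta/(Lms^2))$. Since $m\ge q_*/2$, they use at most $C(n+\mathcal N)$ samples in expectation. Step 5 uses $nJ$ more.

It remains to check the output. Let $u$ be certified. By (9) and the smoothness of $\langle p,\hat\ell\rangle$, every $y$ satisfies
$$\hat\Phi(y)\ge f(R_x(y),p)\ge\hat\Phi(u)-Ls^2-17Ls\|y-u\|-\tfrac L2\|y-u\|^2. \tag{20}$$
The function $\hat\Phi$ is a maximum of $L$-smooth functions. Hence $F(y)=\hat\Phi(y)+\frac{3L}2\|y-u\|^2$ is $2L$-strongly convex. Let $y^*$ be its minimizer, and put $t=\|y^*-u\|$.

Combining $F(y^*)\le F(u)-Lt^2$ with (20) gives $2t^2\le s^2+17st$. Therefore $t\le9s$ and
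$$\|\nabla\hat\Phi(y^*)\|=3Lt\le27Ls .$$

Since $\psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, we have $F(y)\le F_j(y)\le F(y)+L\|y-y_j\|^2$. The function $F_j$ is $4L$-strongly convex, so
$$F(y^*)+2L\|y_{j+1}-y^*\|^2\le F_j(y_{j+1})+2L\|y_{j+1}-y^*\|^2\le F_j(y^*)\le F(y^*)+L\|y_j-y^*\|^2 .$$
Thus $\|y_J-y^*\|\le9s\,2^{-J/2}$.

By Assumption 1 and (3), $\nabla\hat\Phi$ is $(L+L_{21}^2/\mu)$-Lipschitz. The choice of $J$ gives $\|\nabla\hat\Phi(y_J)\|\le28Ls$. Finally, $\|y_J\|\le\rho+10s\le q_*\epsilon/L\le r_0$, so Assumption 3 yields
$$\|\operatorname{grad}\Phi(R_x(y_J))\|\le2\|\nabla\hat\Phi(y_J)\|\le56Ls=\epsilon .\qquad∎$$
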